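# Worse than the Worst Policy: A Pathology of Online Evaluation Combined with Greedification

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with approximate value functions can converge to the worst policy that the approximator represents. We show that this is not the worst outcome. An agent that updates its weights during an episode can permanently earn less than *every* policy it represents, even as its step-size vanishes. We work with undiscounted episodic problems, two actions, state-aggregation and no replay. Step-sizes are eventually small, nonincreasing, and decay no faster than $1/n$.

We first give a 13-state problem in which every weight vector has an optimal greedy policy, yet greedy online TD($\lambda$) eventually receives the minimum return in every episode. This holds for every $\lambda\in[0,1]$ and every initialization. For $\epsilon$-greedy Q-learning, Sarsa and Expected Sarsa with $0<\epsilon<1$, we construct problems with returns in $\{0,1\}$ where every representable stochastic policy earns nearly 1 and the learner earns nearly 0. Finally, take square-summable step-sizes and a fixed monotone action-selection rule with persistent exploration. These three algorithms then always match or exceed their worst representable policy in the long run if and only if the rule is continuous.

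## 1 Introduction

Algorithms that alternate between approximate evaluation and greedification need not settle on a policy. Gordon (1996) showed that Sarsa can oscillate. Bertsekas and Tsitsiklis (1996, Section 6.4.2) described chattering, in which the weights converge while the greedy policy keeps changing. Sutton (1999) asked what can be guaranteed about the quality of a chattering solution.

Young and Sutton (2020) showed that the cause of oscillation can also produce convergence to the worst policy, even when each deterministic policy has zero on-policy evaluation error. They regarded this as more serious than oscillation. Gopalan and Thoppe (2022) proved almost sure convergence to the worst policy for an instance of linear $\epsilon$-greedy Q-learning, with states sampled afresh from stationary distributions.

These results might seem impossible to strengthen. At each moment the agent follows some representable policy, so the worst such policy looks like a floor on its performance. We show that online learners can fall below this floor by the entire range of returns. Oscillation can hold two estimates within a few updates of a tie. Rewards that arrive during the episode then reverse the greedy action at particular times, producing behaviour that no single weight vector describes. A smaller step-size does not help, because it shrinks the distance to the tie by the same factor.

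Proposition 1 gives an exact example, which also covers evaluation without bootstrapping. Proposition 2 shows that, on a long enough problem with one aggregate state, arbitrarily small changes in the timing of rewards can dictate an $\epsilon$-greedy learner's choices at designated times. Proposition 3 uses this to separate the learner from all representable stochastic policies. Proposition 5 identifies when the floor holds.

Several earlier ideas are related. Nonstationary policies can outperform stationary ones under aliasing (Singh, Jaakkola and Jordan, 1994), and Sinha, Geist and Mahajan (2024) exploit this with explicitly periodic policies. That continued learning can act as memory appears in the work of Crook and Hayes (2003) and Sutton, Koop and Silver (2007). Schaul et al. (2022) document rapid changes of the greedy policy in deep learners and suggest that they aid exploration. Switching between two games can also reverse their common outcome, as in Parrondo's paradox (Harmer and Abbott, 1999). Our contribution is to prove that standard algorithms can be driven into maximally harmful switching from every initialization.

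The closest positive result is that of Satpathy (2026). For aggregated Q-learning with fixed-temperature softmax choices and harmonic step-sizes, limiting average rewards are weighted averages of the rewards of representable policies. Proposition 4 is an elementary episodic counterpart. The necessity of continuity is the new half of our characterization.

## 2 Background

We consider finite, undiscounted, episodic Markov decision processes (MDPs) with bounded rewards and bounded episode length. The actions are $+1$ and $-1$. We write $J(\pi)$ for the expected return of policy $\pi$, and $G_n$ for the return the learner receives in episode $n$. Expectation given everything before episode $n$ is $\mathbb E_n$, and
$$\overline{\operatorname{avg}}\,x_n=\limsup_{N\to\infty}\frac1N\sum_{n\le N}x_n .$$

Episode $n$ uses step-size $\alpha_n$. Throughout, we assume
$$0<\alpha_{n+1}\le\alpha_n\le1,\qquad 1/\alpha_{n+1}\le 1/\alpha_n+1. \tag{1}$$
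This allows constant step-sizes and $\alpha_n=n^{-b}$ for $0<b\le1$. It implies $\sum_n\alpha_n=\infty$.

A claim holds *for small step-sizes* if there is $\alpha_*>0$, independent of the initial weights, such that it holds whenever $\lim_n\alpha_n<\alpha_*$. In proofs we discard the finitely many episodes with $\alpha_n\ge\alpha_*$ and abbreviate $\alpha_n$ to $\alpha$.

We use two standard facts about martingale differences.

- *The strong law:* if their second moments are uniformly bounded, their averages tend to zero almost surely.
- *The Azuma–Hoeffding inequality:* if each of $H$ differences lies conditionally in an interval of length 2, their sum is at least $t>0$ with probability at most $e^{-t^2/(2H)}$.

## 3 The Issue with Greedification during an Episode

We begin with state-values and greedification by one-step look-ahead, as in Young and Sutton (2020). At each step the agent maximizes the immediate reward plus the current estimate of the next state's value, breaking ties toward $-1$. It then performs the online TD($\lambda$) update
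$$e\leftarrow\lambda e+\nabla\hat v(S_t),\qquad \theta\leftarrow\theta+\alpha_n\big(R_{t+1}+\hat v(S_{t+1})-\hat v(S_t)\big)e .$$
The trace $e$ starts each episode at zero, and the terminal value is zero.

### Worse-than-Worst Counterexample

There are three weights, $\theta_0,\theta_+,\theta_-$. The agent chooses an action $a$ in the start state $\mathsf A$, and later an action $b$ in $\mathsf D_a$. Other actions have no effect.

| State | Estimate | Next state | Reward |
|---|---|---|---|
| $\mathsf A$ | $\theta_0$ | $\mathsf B_a$ | $0$ |
| $\mathsf B_a$ | $\theta_a$ | $\mathsf C_a$ | $-12$ |
| $\mathsf C_a$ | $\theta_{-a}$ | $\mathsf D_a$ | $12$ |
| $\mathsf D_a$ | $\theta_a$ | $\mathsf E_{a,b}$ | $0$ |
| $\mathsf E_{a,a}$ | $\theta_a$ | terminal | $1$ |
| $\mathsf E_{a,-a}$ | $\theta_{-a}$ | $\mathsf F_a$ | $-7$ |
| $\mathsf F_a$ | $\theta_a$ | terminal | $7$ |

There are 13 nonterminal states. An episode is a *match* if $a=b$, and then its return is 1. Otherwise it is a *mismatch*, with return 0.

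Both decisions compare $\theta_+$ with $\theta_-$. Hence **every weight vector has an optimal greedy policy**. The policy that chooses $a$ twice has zero on-policy evaluation error at the unique weights $\theta_0=\theta_a=1$, $\theta_{-a}=13$. Approximate policy iteration therefore alternates between two optimal policies and loses nothing. The online algorithm loses everything.

**Proposition 1.** *For small step-sizes, every $\lambda\in[0,1]$ and all initial weights, greedy online TD($\lambda$) on this MDP has $G_n=0$ for all but finitely many $n$. If $\alpha_n\to0$, then $\theta_+$ and $\theta_-$ also converge.*

*Proof.* The weight $\theta_0$ affects neither the actions nor the other weights, so write $\theta=(\theta_+,\theta_-)$. At the start of an episode let
$$m=\tfrac12(\theta_++\theta_-),\qquad d=\theta_+-\theta_-,\qquad x=|d|=ad,\qquad X=x/\alpha .$$
Primes denote values at the start of the next episode. By (1), $X'\le(1+\alpha)|d'|/\alpha$. All $O(\cdot)$ constants in this proof are absolute. Define
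$$s_i=1+\lambda+\dots+\lambda^{i-1},\qquad \nu=\lambda(1-\lambda+\lambda^2)\in[0,1],$$
$$P=12(2-\lambda),\qquad \sigma=2-\lambda+\tfrac{1+\nu}{2}\in[\tfrac32,3],$$
$$\mu=1+\frac{12\lambda}{s_4},\qquad \tilde\mu=\frac{12\lambda+7\lambda^4}{s_5}.$$
Since $s_4\ge3\lambda$, we have $\mu\in[1,5]$. Also $\mu-\tilde\mu=1-\lambda^4(8-\mu)/s_5$ and $\lambda^4/s_5\le1/5$, so $|\mu-\tilde\mu|\le1$.

*(i) One episode.* When the agent reaches $\mathsf D_a$, the difference $\theta_a-\theta_{-a}$ is exactly
$$(1-\alpha)\big(1-\alpha(1-\lambda)\big)(12+x)-12 .$$
Thus $X<P$ forces a mismatch, and a mismatch implies $X\le P+O(\alpha)$.

Evaluating the TD errors at the starting weights changes the episode's total update by $O(\alpha^2(1+\|\theta\|))$. On the $i$th transition, counting from $\mathsf B_a$, the traces satisfy $e_a+e_{-a}=s_i$. The other quantities are as follows.

| Leaving | TD error | $e_a-e_{-a}$ |
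|---|---|---|
| $\mathsf B_a$ | $-12-x$ | $1$ |
| $\mathsf C_a$ | $12+x$ | $\lambda-1$ |
| $\mathsf D_a$ | $0$ (match), $-x$ (mismatch) | $1-\lambda+\lambda^2$ |
| $\mathsf E_{a,a}$ | $1-m-x/2$ | $1+\nu$ |
| $\mathsf E_{a,-a}$ | $-7+x$ | $\nu-1$ |
| $\mathsf F_a$ | $7-m-x/2$ | $1-\lambda(1-\nu)$ |

Write $\approx$ for equality up to $O(\alpha(1+\|\theta\|))$. A match gives
$$\begin{aligned}a(d'-d)/\alpha&\approx-P+(1+\nu)(1-m)-\sigma x,\\ 2(m'-m)/\alpha&\approx s_4(\mu-m)+(\lambda-s_4/2)x.\end{aligned}\tag{2}$$
A mismatch has $x=O(\alpha)$ and gives
$$a(d'-d)/\alpha\approx-P+q,\qquad 2(m'-m)/\alpha\approx s_5(\tilde\mu-m),\tag{3}$$
where $q=7+7(1-\lambda)(1-\nu)-\big(1-\lambda(1-\nu)\big)m$.

*(ii) The weights enter a fixed region.* Let $h=m-\mu$ and $W=2h^2+x^2/2$. The bounds on $(W'-W)/\alpha$ below hold up to $O(\alpha(1+W))$.

For a match, (2) and $\mu\ge1$ give
$$(W'-W)/\alpha\le-2s_4h^2-2(1+\lambda^3)hx-\tfrac32x^2\le-W/4 .$$
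Here we used $2(1+\lambda^3)|h|x\le\frac34(1+\lambda^3)^2h^2+\frac43x^2$ and $(1+\lambda^3)^2\le2s_4$.

For a mismatch, (3) gives
$$(W'-W)/\alpha\le-2s_5h(h+\mu-\tilde\mu)\le s_5(1-h^2),$$
and $h^2=W/2+O(\alpha^2)$.

For small $\alpha$, either kind of episode therefore reduces $W$ by at least $\alpha/100$ when $W\ge2.05$. When $W<2.05$, it increases $W$ by at most $O(\alpha)$. Since $\sum_n\alpha_n=\infty$, eventually $W\le2.1$ forever. From then on $\|\theta\|=O(1)$ and $m\in[-0.03,6.03]$.

*(iii) A mismatch then occurs.* In a match $X\ge P$, and (2) gives
$$ad'/\alpha=(1-\sigma\alpha)(X-P)+(1+\nu)(1-m)+O(\alpha).$$
Since $(1+\alpha)(1-\sigma\alpha)\le1$ and $P\ge12$,
$$X'\le X-P+10.06+O(\alpha)\le X-1 .$$
Matches cannot continue indefinitely.

*(iv) Mismatches persist.* The bounds on $m$ give $0.97\le q\le7(2-\lambda)+0.03\le P-4.97$. In a mismatch $0\le X\le P+O(\alpha)$, so (3) yields
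$$X'\le|X-P+q|+O(\alpha)\le P-0.97+O(\alpha)<P .$$
The next episode is therefore another mismatch. Finally, if $\alpha_n\to0$, then $x\le P\alpha_n\to0$, and (3) with $\sum_n\alpha_n=\infty$ gives $m\to\tilde\mu$. ∎

An experimenter who freezes this agent and tests it will always observe optimal behaviour. Yet its total reward over an infinite lifetime of learning is finite. The case $\lambda=1$ shows that bootstrapping is not needed.

## 4 How General is this Behaviour?

The first example has no exploration, and a policy that flips a fair coin would already mismatch half the time. We now allow exploration and compare the learner with all representable stochastic policies.

Partition the states into classes, and give each class $k$ two weights, $Q(k,+)$ and $Q(k,-)$. A stochastic policy is *representable* if it depends only on the class. The *gap* of a class is $d=Q(k,+)-Q(k,-)$.

A *one-step learner* draws each action in episode $n$ with mean $g_n(d)$, where $d$ is the gap of the current class $k_t$. Each *rule* $g_n$ is nondecreasing and satisfies $|g_n|\le1-\epsilon$ for a fixed $\epsilon\in(0,1)$. Each action thus has probability at least $\epsilon/2$. The update is
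$$Q(k_t,A_t)\leftarrow Q(k_t,A_t)+\alpha_n\big(R_{t+1}+U_{t+1}-Q(k_t,A_t)\big).$$
Here $U_{t+1}=0$ at termination, and otherwise $U_{t+1}$ lies between the two current weights of the next class.

Actions may be drawn using weights up to $\ell$ updates old, but no older than the start of the episode. The lag $\ell$ is fixed. This covers Q-learning, Expected Sarsa and Sarsa (with $\ell=1$), as well as periodic refreshing of the acting weights.

Call the rules *abrupt* if there are constants $d_*$, $\bar g$, $j>0$ and $\kappa\ge0$ such that, for all $n$ and $z$,
$$\operatorname{sign}(z)\big(g_n(d_*+z)-\bar g\big)\ \ge\ j\,\mathbf 1\{|z|>\kappa\alpha_n\}.\tag{4}$$
Necessarily $|\bar g|\le1$ and $j\le1$. Any fixed discontinuous rule is abrupt: take $d_*$ at a jump, $\bar g$ its midpoint, $j$ half its height, and $\kappa=0$. For $\epsilon$-greedy selection, $d_*=\bar g=\kappa=0$ and $j=1-\epsilon$.

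### Reward-Timing Counterexample

Consider the binary tree of depth $T$, with states $S_t=(A_0,\dots,A_{t-1})$. Put all nonterminal states in a single class, and write $Q(\pm)$ for its two weights.

A *retiming* adds $\Phi(S_{t+1})-\Phi(S_t)$ to each reward, where $\Phi$ is zero at the root and at the leaves. This is potential-based shaping (Ng, Harada and Russell, 1999). It leaves the return of every path unchanged. Young and Sutton obtained three different behaviours by reordering rewards. The next result shows that timing can prescribe an arbitrary sequence of choices.

**Proposition 2.** *Fix $\epsilon$, $\ell$, the constants in (4), an integer $H\ge1$ and $\eta\in(0,1)$. There are a depth $T$ and times $t_1<\dots<t_H$ such that every word $w\in\{\pm1\}^H$ has a retiming $\Phi$ with the following property.*

*Apply $\Phi$ to any base rewards whose absolute values sum to at most 2 along each path. Run any one-step learner satisfying (4), with small step-sizes and any initial weights. Call episode $n$ steered if, for every $h$, the gap $d$ used at time $t_h$ satisfies $w_h(d-d_*)>\kappa\alpha_n$. Then, almost surely,*
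$$\overline{\operatorname{avg}}\ \mathbf 1\{\text{episode }n\text{ is not steered}\}\le\eta .$$
*Moreover, $\Phi$ vanishes along the two constant-action paths. If $d_*=0$, then $|\Phi|\le\eta$ everywhere.*

For an $\epsilon$-greedy learner, the greedy actions at times $t_1,\dots,t_H$ of a steered episode spell out $w$.

*Proof.* We build blocks that push the gap while paying zero total reward. Two blocks around each time $t_h$ move the gap and move it back. One further block holds the gap near $d_*$ from episode to episode.

*(i) Blocks.* Set $\Phi(S_{t+1})=u_tA_t$, where $u_t$ is a function of $A_0,\dots,A_t$. The added reward is $\rho_t=u_tA_t-u_{t-1}A_{t-1}$, with $u_{-1}=0$.

A *block with push $x$* has $K$ active steps followed by $\ell$ idle steps. An active step other than the first is a *switch* if its action differs from the previous action. For an integer $M\ge1$, set $u_t=x/(2M)$ when both of the following hold:

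- $t$ is an active step other than the last;
- the number of switches in the block, up to and including $t$, is between 1 and $M$.

Set $u_t=0$ at all other times, including outside blocks. Then $\rho_t$ vanishes outside active steps, and summing over a block gives
$$\sum_t\rho_t=0,\qquad \sum_tA_t\rho_t=2\sum_tu_t\mathbf 1\{A_{t+1}\ne A_t\}.$$

The block *succeeds* if it has at least $M+1$ switches. In that case the second sum equals $x$. Otherwise it lies between 0 and $x$. Each eligible step is a switch with conditional probability at least $\epsilon/2$. Splitting these steps into $M+1$ groups bounds the failure probability by
$$\varphi=(M+1)(1-\epsilon/2)^{\lfloor(K-1)/(M+1)\rfloor}.$$

*(ii) The episode.* An episode consists of:

1. One step, with action $A_0$.
2. For each $h=1,\dots,H$: a block with push $Pw_h$, the step $t_h$, and a block with push $-Pw_h$.
3. A block with push $-s$, where $s=c(A_0-\bar g)$.
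4. One final step.

Thus $T=(2H+1)(K+\ell)+H+2$. The constants are
$$\Lambda=3+T|d_*|,\quad B=\frac{8\Lambda}{\epsilon},\quad c=\frac{26B}{j\eta},\quad L=c^2+\kappa,\quad P=2L+\Lambda .$$
Note that $|s|\le2c\le P$.

If $d_*=0$, these constants do not depend on $K$. We take $M=\lceil P/\eta\rceil$, which gives $|\Phi|\le\eta$. If $d_*\ne0$, we take $M=1$, and $P$ is polynomial in $K$. In both cases $\varphi$ decays exponentially in $K$, so we can fix $K$ such that
$$(2H+1)\varphi\le\eta/2,\qquad(2H+1)^2P\varphi\le1 .$$
Constant-action paths have no switches, so $\Phi$ vanishes on them. Over a whole episode,
$$\sum_t\rho_t=0,\qquad\sum_tA_t\rho_t=-s+\zeta,\qquad\mathbb E_n|\zeta|\le1,\tag{5}$$
where $|\zeta|\le(2H+1)P$, and $\zeta=0$ if all blocks succeed. Below, $C$ and $O(\cdot)$ may depend on the construction, but not on the step-sizes or initial weights.

*(iii) Coordinates.* Let $y_+=Q(+)-d_*$ and $y_-=Q(-)$. Put $z=y_+-y_-=d-d_*$ and $Y=\max(|y_+|,|y_-|)$. The update becomes
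$$y_{A_t}\leftarrow y_{A_t}+\alpha(\rho_t+r_t+\tilde U_t-y_{A_t}).$$
Here $\tilde U_t$ is zero on the final step, and otherwise is a convex combination of $y_+$ and $y_-$. The term $r_t$ is the base reward plus an offset of magnitude at most $|d_*|$, so $\sum_t|r_t|\le\Lambda-1$. On every step except the last,
$$z\leftarrow(1-\alpha b_t)z+\alpha A_t(\rho_t+r_t)\quad\text{for some }b_t\in[0,1].\tag{6}$$

A subscript $n$ denotes the value at the start of episode $n$. During the episode, $y$ moves by $O(\alpha(1+Y_n))$. Evaluating all increments at the starting weights, with the same convex coefficients, therefore introduces a total error of $O(\alpha^2(1+Y_n))$.

*(iv) The weights satisfy $\overline{\operatorname{avg}}\,Y_n\le2B$.* We use a large even power as a smooth substitute for the maximum norm, a standard device (see Chen et al., 2020). Fix an even $p\ge8T/\epsilon$ and let $W=y_+^p+y_-^p$. With all weights on the right taken at the start of the episode,
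$$\frac{W_{n+1}-W_n}{p\alpha}=\sum_ty_{A_t}^{p-1}(\rho_t+r_t+\tilde U_t-y_{A_t})+O(\alpha(1+W_n)).$$
We bound the conditional expectation of the sum in four parts.

- By (5), the $\rho_t$ terms total $\frac12(\zeta-s)(y_+^{p-1}-y_-^{p-1})$. The last factor has the sign of $z_n$, and (4) gives $z_n\mathbb E_ns\ge0$. These terms contribute at most $Y_n^{p-1}$.
- The $r_t$ terms contribute at most $(\Lambda-1)Y_n^{p-1}$.
- Before the final step, convexity gives $y_{A_t}^{p-1}(\tilde U_t-y_{A_t})\le(\tilde U_t^p-y_{A_t}^p)/p\le W_n/p$. These terms total at most $\epsilon W_n/8$.
- On the final step, $-y_{A_t}^p$ has conditional expectation at most $-\epsilon W_n/2$.

Since $\Lambda Y_n^{p-1}\le\frac\epsilon8(B^p+W_n)$, the total is at most $\frac\epsilon8(B^p-2W_n)$. Put $\gamma=p\epsilon/8\ge2$. For small $\alpha$ we obtain
$$\mathbb E_nW_{n+1}-W_n\le\alpha_n\gamma(2B^p-W_n).\tag{7}$$

For $\alpha_n\gamma\le1$, this gives $\sup_n\mathbb EW_n<\infty$. Repeating the argument with $2p$, and reducing $\alpha_*$ if needed, gives $\sup_n\mathbb EW_n^2<\infty$. The martingale differences $(W_{n+1}-\mathbb E_nW_{n+1})/\alpha_n$ are $O(1+W_n)$, so the strong law applies to them. Summation by parts and (1) give
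$$\sum_{n\le N}\frac{W_{n+1}-W_n}{\alpha_n}\ge-\frac{W_1}{\alpha_1}-\sum_{n\le N}W_n .$$
Together with (7), this yields $(\gamma-1)\,\overline{\operatorname{avg}}\,W_n\le2\gamma B^p$ almost surely. Hence $\overline{\operatorname{avg}}\,W_n\le4B^p$, and Jensen's inequality proves the claim.

*(v) Most episodes start near the jump.* Let $D_n=z_n/\alpha_n$. Summing (6) and including the final step gives
$$z_{n+1}/\alpha_n=(1-\alpha b)D_n-s+\zeta+\omega,$$
where $0\le b\le T$ and $|\omega|\le\Lambda-1+Y_n+C\alpha(1+Y_n)$. By (1),
$$|D_{n+1}-z_{n+1}/\alpha_n|\le|z_{n+1}|\le2Y_n+C\alpha(1+Y_n).$$
For small $\alpha$, we conclude that $0\le1-\alpha b\le1$ and
$$\big|D_{n+1}-(1-\alpha b)(D_n-s)\big|\le|\zeta|+\Lambda+4Y_n .$$

The function $V(D)=\sqrt{D^2+L^2}$ is 1-Lipschitz, increases with $|D|$, and has $V''\le1/L$. Since $s^2/(2L)\le2$,
$$V(D_{n+1})\le V(D_n)-\frac{sD_n}{V(D_n)}+2+|\zeta|+\Lambda+4Y_n .\tag{8}$$
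By (4) and $L\ge\kappa$,
$$\mathbb E_n\frac{sD_n}{V(D_n)}\ge\frac{cj}{\sqrt2}\mathbf 1\{|D_n|>L\}.$$
Sum (8), use $V\ge0$, and apply the strong law to the bounded terms involving $s$ and $\zeta$. With (iv), this gives
$$\frac{cj}{\sqrt2}\ \overline{\operatorname{avg}}\ \mathbf 1\{|D_n|>L\}\le3+\Lambda+8B\le9B .$$
By the choice of $c$, the long-run fraction of episodes with $|D_n|>L$ is at most $\eta/2$.

*(vi) Steering.* By the strong law, the long-run fraction of episodes with a failed block is also at most $\eta/2$. Consider an episode with $|D_n|\le L$ and no failed block.

By (6), $|z|\le C\alpha$ until the final step. The weights used at $t_h$ include all active steps of the preceding block, because that block ends with $\ell$ idle steps. All earlier pushes cancel in pairs. Summing (6), the value of $z$ used at $t_h$ therefore satisfies
$$|z/\alpha-D_n-Pw_h|\le\Lambda-1+TC\alpha<\Lambda .$$
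Hence $w_hz/\alpha>P-L-\Lambda=L\ge\kappa$, and the episode is steered. ∎

We now penalize a pattern that no representable policy is likely to produce.

**Proposition 3.** *Fix $\epsilon$, $\ell$, the constants in (4), and $\delta\in(0,1)$. There is a deterministic MDP with one class and returns in $\{0,1\}$ such that:*

*(i) Every representable policy has $J(\pi)\ge1-\delta$. Both deterministic representable policies are optimal and have zero on-policy evaluation error.*

*(ii) Every one-step learner satisfying (4), with small step-sizes and any initial weights, has $\overline{\operatorname{avg}}\,G_n\le\delta$ almost surely.*

*(iii) If $d_*=0$, every reward before the last has magnitude at most $\delta$. In addition, the estimate $Q\equiv1$ has on-policy mean squared error at most $\delta$ for the action-values of every representable policy.*

*Proof.* Choose an even $H$ with $e^{-j^2H/8}\le\delta/4$. Apply Proposition 2 with $w_h=(-1)^h$ and $\eta=\delta/2$. Let $Z=\sum_hw_hA_{t_h}$. The only base reward is $F=\mathbf 1\{Z<jH/2\}$, paid on the final step. The return is then $F$.

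(i) A representable policy draws independent, identically distributed actions. Since $\sum_hw_h=0$, we have $\mathbb EZ=0$, and Azuma–Hoeffding gives $\Pr(F=0)\le\delta/4$. On a constant-action path $Z=0$ and $\Phi=0$. Every action-value along that path therefore equals 1.

(ii) Let $\bar A_h$ be the mean with which $A_{t_h}$ is drawn. In a steered episode, (4) gives
$$\sum_hw_h\bar A_h=\sum_hw_h(\bar A_h-\bar g)\ge jH .$$
So $F=1$ requires either an unsteered episode or $\sum_hw_h(A_{t_h}-\bar A_h)<-jH/2$. Given the preceding episodes, the latter event has probability at most $\delta/4$. The strong law gives $\overline{\operatorname{avg}}\,G_n\le\delta/2+\delta/4$.

(iii) The reward bound follows from $|\Phi|\le\delta/2$. Also $q_\pi(S_t,A_t)=\mathbb E_\pi[F\mid S_t,A_t]-\Phi(S_t)$. At every time $t$, therefore,
$$\mathbb E_\pi\big(1-q_\pi(S_t,A_t)\big)^2\le2\Pr\nolimits_\pi(F=0)+2(\delta/2)^2\le\delta .\qquad∎$$

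This example does not depend on exact cancellation of rewards. Perturbing each reward by at most $\delta/T$ keeps the base rewards within the scope of Proposition 2, and changes each return by at most $\delta$.

The effect can also be reversed. With $1-F$ in place of $F$, the learner earns at least $1-\delta$ in the long run, while every representable policy earns at most $\delta$.

## 5 When is the Worst Policy a Floor?

Say that a one-step learner *respects the floor* if
$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}G_n\ \ge\ \min_{\pi\text{ representable}}J(\pi)\quad\text{almost surely}$$
for every MDP of Section 2, every state-aggregation and all initial weights. Let $\Gamma_n=1+\sum_{i\le n}\alpha_i$.

**Proposition 4.** *A one-step learner respects the floor if, for every $C>0$,*
$$\sup\big\{|g_n(d)-g_n(d')|:\ |d-d'|\le C\alpha_n\Gamma_n\big\}\to0 .$$

*Proof.* Let $R$ bound the absolute rewards. Since $\alpha_n\le1$, an update increases $\|Q\|_\infty$ by at most $\alpha_nR$. Thus $\|Q\|_\infty=O(\Gamma_n)$ throughout episode $n$, and every gap moves by $O(\alpha_n\Gamma_n)$ during that episode. These bounds are deterministic, with constants depending on the MDP and the initial weights.

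Let $\pi_n$ be the representable policy given by $g_n$ and the weights at the start of the episode. By hypothesis, the learner's action probabilities differ from those of $\pi_n$ by a uniform $o(1)$. Coupling the two over an episode of bounded length gives $\mathbb E_nG_n=J(\pi_n)+o(1)$. The strong law completes the proof. ∎

**Proposition 5.** *Consider a one-step learner with step-sizes satisfying (1).*

*(i) If $g_n=g$ is fixed and $\sum_n\alpha_n^2<\infty$, the learner respects the floor if and only if $g$ is continuous.*

*(ii) Suppose $\alpha_n=1/n$ and $g_n(d)=(1-\epsilon)\tanh(n^bd)$ with $b\ge0$, an annealed softmax mixed with uniform exploration. The learner respects the floor if and only if $b<1$.*

*In both cases, a learner that fails to respect the floor falls below it by amounts arbitrarily close to 1 on MDPs with returns in $\{0,1\}$.*

*Proof.* (i) For any fixed $k$,
$$\alpha_n\Gamma_n\le\alpha_n\Gamma_k+\sum_{i>k}\alpha_i^2 ,$$
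so $\alpha_n\Gamma_n\to0$. A bounded, monotone, continuous function is uniformly continuous, so Proposition 4 applies when $g$ is continuous. A discontinuous $g$ is abrupt. Since $\alpha_n\to0$, Proposition 3 then applies for every $\delta$.

(ii) The rule $g_n$ is $n^b$-Lipschitz, and $\alpha_n\Gamma_n=O(\log n/n)$. Proposition 4 therefore applies when $b<1$. When $b\ge1$, condition (4) holds with $d_*=\bar g=0$, $\kappa=1$ and $j=(1-\epsilon)\tanh1$, so Proposition 3 applies.

In each failing case the shortfall is at least $1-2\delta$. ∎

## 6 Conclusion

Convergence to the worst representable policy is not the limit of what evaluation and greedification can cost. An online learner can lose the full range of returns while oscillating among optimal policies that its approximator can evaluate exactly. Bounding the quality of the policies in a region of oscillation therefore does not bound the reward that the agent collects.

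For the one-step learners of Proposition 5(i), continuity of action selection is exactly what excludes this failure. This gives continuous rules a role beyond ensuring that fixed points exist (de Farias and Van Roy, 2000; Perkins and Pendrith, 2002). Holding the acting weights fixed for a whole episode also restores the floor, whereas no fixed lag does so on all problems.

Our examples are worst-case constructions, and those of Section 4 use long episodes. We have not analysed experience replay, target networks or neural networks, nor how often the effect arises in natural tasks.
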